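\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gmax}{\mathbb{G}_{max}}
\newcommand{\Gmin}{\mathbb{G}_{min}}
\newcommand{\Galg}{\E\mathbb{G}_{alg}}
\newcommand{\Gunif}{\E\mathbb{G}_{unif}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}

\title{A Short Proof of the \textsc{rex3} Regret Bound\\
for Adversarial Utility-based Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \textsc{rex3}, the exponential weighing algorithm of Gajane, Urvoy and
Cl\'erot for the \textit{adversarial utility-based dueling bandit problem}. We give
a short, self-contained proof of its finite-horizon regret bound, with the original
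hypotheses and constants. Instead of the sum of the weights, we follow a product of
powers of their arithmetic and geometric means. A duel leaves this product unchanged
to first order, so uniform exploration needs no separate treatment. The argument also
avoids a sign condition that the original proof uses without establishing it.
\end{abstract}

\section{Introduction}

In the \textit{$K$-armed dueling bandit problem}, which goes back to \citet{yue2009},
a learner plays two arms in each round and is only told how they compare. In the
adversarial utility-based version, the arms have arbitrary hidden rewards, and the
learner earns the mean reward of its pair. \citet{gajane2015} designed the
\textsc{rex3} algorithm for this setting. Their main theorem bounds its expected
regret in terms of its own gain and the gain of uniform play. It yields a regret of
order $\mathcal{O}(\sqrt{K\ln(K)T})$ over $T$ rounds.

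Their proof follows the sum of the weights. The update of \textsc{rex3} is balanced
with respect to the sampling distribution, but this distribution differs from the
normalized weights by a uniform exploration term. The mismatch creates a first-order
correction and a factor $1/(1-\gamma)$, where $\gamma$ is the exploration rate. Both
must be carried to the end of the proof.

\subsection*{Main contribution}

We prove the same theorem with a potential that has no such mismatch:
\[
Z=(\text{arithmetic mean of the weights})^{1-\gamma}\,
  (\text{geometric mean of the weights})^{\gamma}.
\]
The inequality of arithmetic and geometric means (\textsc{am--gm}) is applied twice.
The first application shows that the moves of the winner and of the loser cancel in
$Z$ to first order. The second bounds $Z$ from below at the horizon, and the theorem
follows by taking expected logarithms. No result on bandits or expert advice is
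invoked.

\subsection*{Outline}

Section~\ref{sec:previous} reviews earlier work and fixes the notations.
Section~\ref{sec:rex3} recalls the algorithm. Section~\ref{sec:analysis} states the
bound and compares the two proofs, and Section~\ref{sec:conclusion} concludes. The
complete proof is in Appendix~\ref{sec:proof}.

\section{Previous Work and Notations}
\label{sec:previous}

\subsection{Exponential weights and potentials}

\citet{auer2002} analyze their \textsc{exp3} algorithm by bounding the growth of the
sum of the weights and comparing this sum with the weight of the best arm. We keep
this general scheme, as well as their inequality
\begin{equation}
\label{eq:exp}
e^y\le 1+y+(e-2)y^2\qquad\text{for }|y|\le 1,
\end{equation}
which holds because $\sum_{n\ge2}y^n/n!\le y^2\sum_{n\ge2}1/n!$.

\citet{cesabianchi2003} study forecasters whose updates do not increase a potential
to first order, a property known as the \textit{Blackwell condition}.
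\citet{abernethy2015} analyze bandit algorithms whose sampling distribution is the
gradient of a potential. \citet{audibert2010} build uniform exploration into the
function $x\mapsto e^{\eta x}+\gamma/K$ that defines one of their implicitly
normalized forecasters. Our choice of $Z$ is an instance of these ideas. What we add
is its use for \textsc{rex3} and its treatment by \textsc{am--gm}.

\subsection{Adversarial dueling bandits}

\citet{ailon2014} propose the adversarial utility-based setting, together with the
\textsc{Sparring} reduction to two ordinary bandit algorithms. Combining this
reduction with \textsc{Tsallis-inf}, \citet{zimmert2021} obtain regret
$\mathcal{O}(\sqrt{KT})$, and \citet{saha2022} obtain that rate for arbitrary
sequences of preference matrices. These results concern other algorithms and do not
imply the bound for \textsc{rex3}. The only earlier proof of that bound known to us
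is the one of \citet{gajane2015}. See \citet{bengs2021} for a survey of the field.

We use the setting of \citet{gajane2015}. There are $K\ge2$ arms, and the environment
fixes in advance rewards $x_i(t)\in[0,1]$ for $1\le i\le K$ and $1\le t\le T$. In
round $t$ the learner plays a pair $(a_t,b_t)$ and observes $x_{a_t}(t)-x_{b_t}(t)$.
In other words, the transfer function is the identity, as in their theorem. With
$\mathbb{G}_i=\sum_{t=1}^Tx_i(t)$, we set
\[
\Gmax=\max_i\mathbb{G}_i,\qquad
\Gmin=\min_i\mathbb{G}_i,\qquad
\Gunif=\frac1K\sum_{i}\mathbb{G}_i,\qquad
\mathbb{G}_{alg}=\sum_{t=1}^T\frac{x_{a_t}(t)+x_{b_t}(t)}{2}.
\]
Expectations are over the learner's draws, and $\ind{\cdot}$ is the indicator
function. Within a round we omit the time index.

\section{The \textsc{rex3} Algorithm}
\label{sec:rex3}

Algorithm~\ref{alg:rex3} restates \textsc{rex3} for a fixed $\gamma$. At step~6 the
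weight of the winner goes up, that of the loser goes down, and the others stay
unchanged. If $a=b$, then $\delta=0$ and no weight moves.

\begin{algorithm}[h]
\caption{\textsc{rex3} \citep{gajane2015}}
\label{alg:rex3}
\begin{algorithmic}[1]
\STATE Given $\gamma\in(0,1]$, let $\eta=\gamma/K$ and start with all $w_i(1)=1$.
\FOR{$t=1,\dots,T$}
\STATE Let $p_i=(1-\gamma)\,w_i(t)/\sum_k w_k(t)+\gamma/K$ for each arm $i$.
\STATE Draw $a$ and $b$ independently from $(p_1,\dots,p_K)$.
\STATE Observe $x_a-x_b$ and let $\delta=\eta\,(x_a-x_b)/2$.
\STATE For each arm $i$, let $w_i(t+1)=r_i\,w_i(t)$, where
       $\ln r_i=\bigl(\ind{i=a}-\ind{i=b}\bigr)\,\delta/p_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{sec:analysis}

The update satisfies $\sum_ip_i\ln r_i=0$. We therefore want a potential that gives
arm $i$ exactly the importance $p_i$, exploration included.

\subsection{Upper bound for \textsc{rex3}}

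Define
\[
A_t=\frac1K\sum_{i}w_i(t),\qquad
\Gamma_t=\prod_{i}w_i(t)^{1/K},\qquad
Z_t=A_t^{1-\gamma}\,\Gamma_t^{\gamma}.
\]
The two factors of $Z_t$ correspond to the two terms of $p_i$.

\begin{lemma}
\label{lem:amgm}
In every round, $Z_{t+1}/Z_t\le\sum_ip_ir_i$.
\end{lemma}
\noindent\textit{The one-line proof is in Appendix~\ref{sec:lemproof}.}

\begin{theorem}[{\citealp[Theorem~1]{gajane2015}}]
\label{thm:main}
For every $\gamma\in(0,\frac12]$ and every reward sequence,
\[
\Gmax-\Galg\le\frac{K\ln K}{\gamma}+\gamma\tau,
\qquad\text{where}\quad \tau=e\,\Galg-(4-e)\,\Gunif .
\]
\end{theorem}
\noindent\textit{Appendix~\ref{sec:proof} contains the full proof.}
\medskip

The two corollaries of \citet{gajane2015} follow. If $\Galg\le\Gmax$, the next bound
comes from $\Gunif\ge\Gmin$. Otherwise its left side is negative and its right side
is positive.

\begin{corollary}
\label{cor:one}
For every $\gamma\in(0,\frac12]$,
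\[
\Gmax-\Galg\le\frac{K\ln K}{\gamma}+\gamma\bigl(e\,\Gmax-(4-e)\,\Gmin\bigr).
\]
\end{corollary}

Now let $\bar\tau>0$ be any upper bound on $e\,\Gmax-(4-e)\,\Gmin$, for instance
$eT$. If $\bar\tau\ge4K\ln K$, we substitute $\gamma=\sqrt{K\ln(K)/\bar\tau}$ in
Corollary~\ref{cor:one}. If not, the regret is at most
$\Gmax\le\bar\tau\le2\sqrt{K\ln(K)\bar\tau}$ for any $\gamma$. This gives:

\begin{corollary}
With $\gamma=\min\{\frac12,\sqrt{K\ln(K)/\bar\tau}\}$, the expected regret is at most
$2\sqrt{K\ln(K)\bar\tau}$. For $\bar\tau=eT$, this is $2\sqrt{eK\ln(K)T}$.
\end{corollary}

\subsection{Comparison with the original proof}

Both proofs use inequality~\eqref{eq:exp}, the identity $\sum_ip_i\ln r_i=0$, and the
first two moments of the update. The identity and the moments are due to
\citet{gajane2015}, and we derive them again. The second moment, which they obtain by
expanding into six double sums, takes one line once the symmetry between $a$ and $b$
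is used. The new potential removes two other parts of their argument.

\paragraph{The exploration correction.}
The original proof writes each normalized weight as $(p_i-\gamma/K)/(1-\gamma)$ and
expands. This leaves a first-order term, called $M_1$ there, which is estimated
separately and then recombined with the second-order term. With
Lemma~\ref{lem:amgm}, the bound on the growth of the potential has no first-order
term, and nothing is divided by $1-\gamma$.

\paragraph{The sign of $\tau$.}
The original computation arrives at
$\frac{K\ln K}{\gamma}+\frac{\gamma\tau}{2(1-\gamma)}$ and then drops the denominator
$2(1-\gamma)$. For $\gamma<\frac12$ this requires $\tau\ge0$, which is not shown
there. It cannot be checked round by round. If almost all the weight is on one arm,
and this arm pays $0$ while the others pay $1$, the learner earns only about $\gamma$
times the uniform gain. For small $\gamma$, such a round contributes negatively to
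$\tau$.

Our proof does not need the sign of $\tau$, but it does determine it. Since
$\Gamma_{T+1}\le Z_{T+1}$, equation~\eqref{eq:sums} below gives
$2(\Gunif-\Galg)\le\gamma(e-2)(\Galg+\Gunif)$. Therefore
\[
\tau=(e-2)(\Galg+\Gunif)-2(\Gunif-\Galg)\ge0,
\]
which justifies the last step of the original proof as well.

\section{Conclusion}
\label{sec:conclusion}

We proved the regret bound of \textsc{rex3}, with its exact constants, from
\textsc{am--gm}, a quadratic bound on the exponential, and two one-line expectations.
The simplification comes from mixing the arithmetic and geometric means of the
weights in the same proportions as the algorithm mixes exploitation and exploration.

\appendix

\section{Detailed Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
Fix a round $t$. By step~6 we have $\sum_ip_i\ln r_i=\delta-\delta=0$, and
$|\ln r_i|\le\frac12$ because $p_i\ge\eta$. Hence $\ln z\le z-1$,
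Lemma~\ref{lem:amgm} and \eqref{eq:exp} give
\begin{equation}
\label{eq:step}
\ln\frac{Z_{t+1}}{Z_t}\le\sum_ip_i(r_i-1)\le(e-2)\sum_ip_i(\ln r_i)^2
=(e-2)\Bigl(\frac{\delta^2}{p_a}+\frac{\delta^2}{p_b}\Bigr).
\end{equation}

Let $\E_t$ denote expectation given the earlier rounds, and let $m_t=\sum_kp_kx_k$,
so that $\sum_t\E m_t=\Galg$. Given those rounds, $a$ and $b$ are independent with
law $p$, and exchanging them turns $\delta$ into $-\delta$. So the terms in $a$ and
in $b$ contribute equally to each of the following:
\begin{align}
\label{eq:first}
\E_t\ln r_i&=\frac{2}{p_i}\,\E_t\bigl[\ind{i=a}\,\delta\bigr]=\eta\,(x_i-m_t),\\
\label{eq:second}
\E_t\Bigl[\frac{\delta^2}{p_a}+\frac{\delta^2}{p_b}\Bigr]
&=\frac{\eta^2}{2}\sum_{i,k}p_k(x_i-x_k)^2
\le\frac{\eta\gamma}{2}\Bigl(m_t+\frac1K\sum_ix_i\Bigr).
\end{align}
The last step uses $(x_i-x_k)^2\le x_i+x_k$ and $\eta K=\gamma$. We sum
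\eqref{eq:step}--\eqref{eq:second} over $t$, starting from $w_i(1)=Z_1=1$:
\begin{equation}
\label{eq:sums}
\E\ln w_i(T+1)=\eta\,(\mathbb{G}_i-\Galg),\qquad
\E\ln Z_{T+1}\le\frac{(e-2)\,\eta\gamma}{2}\,(\Galg+\Gunif).
\end{equation}
Averaging the first formula over $i$ gives $\E\ln\Gamma_{T+1}=\eta\,(\Gunif-\Galg)$.

Let $j$ be an arm with $\mathbb{G}_j=\Gmax$. At time $T+1$ we have $A\ge w_j/K$, and
$A\ge\Gamma$ by \textsc{am--gm}. As $\gamma\le\frac12$,
\[
Z^{1+2\gamma}=A\,\Gamma^{2\gamma}\,(A/\Gamma)^{\gamma(1-2\gamma)}
\ge\frac{w_j}{K}\,\Gamma^{2\gamma}.
\]
We take expected logarithms, apply \eqref{eq:sums}, and then use $1+2\gamma\le2$:
\[
\eta\,(\Gmax-\Galg)-\ln K+2\gamma\eta\,(\Gunif-\Galg)
\le(e-2)\,\eta\gamma\,(\Galg+\Gunif).
\]
Dividing by $\eta=\gamma/K$ and collecting terms, we obtain
\[
\Gmax-\Galg\le\frac{K\ln K}{\gamma}+\gamma\bigl(e\,\Galg-(4-e)\,\Gunif\bigr).
\qedhere
\]
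\end{proof}

\subsection{Proof of Lemma~\ref{lem:amgm}}
\label{sec:lemproof}

The $K+1$ exponents $1-\gamma,\ \gamma/K,\dots,\gamma/K$ are nonnegative and sum to
one. Weighted \textsc{am--gm} gives
\[
\frac{Z_{t+1}}{Z_t}
=\Bigl(\frac{\sum_iw_ir_i}{\sum_iw_i}\Bigr)^{1-\gamma}\prod_ir_i^{\gamma/K}
\le(1-\gamma)\,\frac{\sum_iw_ir_i}{\sum_iw_i}+\frac{\gamma}{K}\sum_ir_i
=\sum_ip_ir_i. \tag*{$\square$}
\]

\end{document}
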